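# On Zero Duality Gap in Conic Programming: An Elementary Proof in Finite Codimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zălinescu corrected a duality theorem of Clark by proving that, in finite dimensions, a feasible linear conic program has no duality gap under a condition on its recession directions, even if the ordering cone is not closed. We give a short proof of this result, in its sharper form without the two no-arbitrage type hypotheses. The proof starts from the compactness of closed bounded subsets of $\mathbb R^d$ and quotes no theorem of convex analysis. It also gives primal attainment when the value is finite, and it needs only that the closed constraint subspace have finite codimension. Its one lemma, together with the bipolar theorem, also yields Zălinescu's companion result for a closed cone and a finite-dimensional subspace.

*Key words:* conic programming; duality gap; nonclosed cone; elementary proof

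*MSC2020 subject classification:* Primary: 90C46; secondary: 90C05, 90C25

---

**1. Introduction.** Clark [4] stated a duality theorem for linear programs ordered by a convex cone which need not be closed. Zălinescu [12] showed that it fails already in $\mathbb R^3$ and found an additional hypothesis, Condition B.3′ below, which restores it in finite dimensions [12, Proposition 2.3]. His proof extends a linear functional by one dimension and separates its kernel from the cone by means of relative interiors. A second proof, due to a referee [12, (A4) and (A6)], removes two of the hypotheses. It relies on conjugate duality and on the theory of closures of convex functions.

The purpose of this note is to prove the sharper form without these tools. We use a given primal feasible point $y_0$ to build the bound on the objective into a single convex subset of the original space. A functional $y$ supporting this set, suitably scaled, is then exactly the correction to be added to $y_0$. There is no multiplier to recover, and finite and infinite values are treated together. The existence of $y$ is proved directly.

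We keep the notation of [12]. Thus $X$ and $Y$ are real linear spaces in separated duality through $\langle\cdot,\cdot\rangle$, endowed with their weak topologies. The set $K\subset X$ is a convex cone containing $0$, neither closed nor pointed in general, and $L\subset X$ is a closed linear subspace. We write
$$K^\circ:=\{y\in Y\mid \langle k,y\rangle\ge0\ \ \forall k\in K\},\qquad L^\perp:=\{y\in Y\mid \langle x,y\rangle=0\ \ \forall x\in L\}.$$
For fixed $\bar x\in X$ and $\bar y\in Y$, the *primal problem* and its *topological dual* are
$$\alpha:=\sup\{\langle\bar x,y\rangle\mid y\in K^\circ,\ y-\bar y\in L^\perp\},\tag{1}$$
$$\beta:=\inf\{\langle x,\bar y\rangle\mid x\in L,\ x-\bar x\in K\},\tag{2}$$
with $\sup\varnothing=-\infty$ and $\inf\varnothing=\infty$. If $y$ is feasible for (1) and $x$ is feasible for (2), then
$$\langle x,\bar y\rangle=\langle x,y\rangle=\langle\bar x,y\rangle+\langle x-\bar x,y\rangle\ge\langle\bar x,y\rangle.\tag{3}$$
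Hence $\alpha\le\beta$.

When $L$ has finite codimension, there are $y_1,\dots,y_d\in L^\perp$ such that
$$L=\ker T,\quad\text{where}\quad Tx:=(\langle x,y_1\rangle,\dots,\langle x,y_d\rangle)\in\mathbb R^d.\tag{4}$$
For $\dim X<\infty$ this is linear algebra. In general, one takes the coordinate functionals of the finite-dimensional separated space $X/L$, which are continuous.

Our contribution is the proof, not the statement. Zero gap and attainment under a finite-dimensionality and relative interior hypothesis follow from the general perturbation theory; see Zălinescu [13, Proposition 2(iv)]. The ingredients also have precedents. Separating and then excluding a degenerate functional by Condition B.3′ is the plan of [12], which follows Clark [4]. Using a feasible point of one problem to make the objective of the other nonnegative on the cone is the reduction to gauge optimization; see Freund [5] and Friedlander et al. [6, Example 1.3]. The appendix compares our argument with the earlier ones.

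**2. Duality results.** The following conditions are those of [12], with the same labels.

**Condition A.1′.** Problem (1) has a feasible point $y_0$.

**Condition B.3′.** If $y\in L^\perp\cap K^\circ$ and $\langle\bar x,y\rangle=0$, then $y\in-K^\circ$; that is, $y$ vanishes on $K$.

**Condition A.3′.** If $x\in L\cap K$ and $\langle x,\bar y\rangle=0$, then $x\in-K$.

Proposition 2.3 in [12] asserts that $\alpha=\beta$ when $\dim X<\infty$, Conditions A.1′ and B.3′ hold, $L\cap K\neq\{0\}$, and $\bar y$ vanishes at no nonzero point of $L\cap K$. The last two assumptions are the ones removed in [12, (A6)], and we shall not use them.

We begin with a classical fact, a special case of Rockafellar [10, Theorem 11.3]. Its proof by exhaustion with compact sets is standard (see, e.g., Rischel [9, Theorem 5.13] for that device). We include it so that nothing is left to a citation.

**Lemma 2.1.** *Let $A\subset\mathbb R^d$ be nonempty and convex, with $0\notin A$. Then there is $v\in\mathbb R^d$ such that $a\cdot v\ge0$ for every $a\in A$, and $a\cdot v>0$ for some $a\in A$.*

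*Proof.* Let $(a_n)$ be a dense sequence in $A$, and let $u_n$ be a point of least Euclidean norm in the compact set $\operatorname{conv}\{a_1,\dots,a_n\}$. Then $u_n\in A$, so $u_n\ne0$. For $m\le n$, the function $t\mapsto|u_n+t(a_m-u_n)|^2$ attains its minimum on $[0,1]$ at $0$, whence $a_m\cdot u_n\ge|u_n|^2>0$.

Let $v$ be a cluster point of the unit vectors $u_n/|u_n|$. Then $a_m\cdot v\ge0$ for all $m$, and so $a\cdot v\ge0$ for all $a\in A$. Since $|v|=1$, we have $u_n\cdot v>0$ for some $n$. ☐

The next result contains [12, Proposition 2.3] and its improvement in [12, (A6)].

**Proposition 2.1.** *Assume that Conditions A.1′ and B.3′ hold and that $L$ has finite codimension, as is always the case if $\dim X<\infty$. Then $\alpha=\beta$, and $\alpha$ is attained when finite.*

*Proof.* Put $\gamma:=\langle\bar x,y_0\rangle$, so that $\gamma\le\alpha\le\beta$. It suffices to find, for each real $r$ with $0<r\le\beta-\gamma$, a feasible point of (1) with value $\gamma+r$. Consider
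$$C:=\{s\bar x+k\mid s>0,\ k\in K,\ \langle k,y_0\rangle<rs\}.$$
This set is convex and contains $\bar x$. It does not meet $L$, for otherwise some $\bar x+k/s$ would be feasible for (2), with value $\gamma+\langle k,y_0\rangle/s<\gamma+r\le\beta$ by (3). Apply Lemma 2.1 to $T(C)$, with $T$ as in (4). Then $y:=\sum_i v_iy_i\in L^\perp$ is nonnegative on $C$ and not identically zero on $C$. Since $y_0\in K^\circ$, the nonnegativity reads
$$s\langle\bar x,y\rangle+\langle k,y\rangle\ge0\quad\text{whenever } k\in K\text{ and } rs>\langle k,y_0\rangle.\tag{5}$$

Taking $k=0$ gives $\langle\bar x,y\rangle\ge0$. If $\langle\bar x,y\rangle=0$, then $y\in K^\circ$ by (5). Condition B.3′ then makes $y$ vanish on $K$, hence on $C$, which is impossible. So we may scale $y$ to have $\langle\bar x,y\rangle=r$.

Letting $rs$ decrease to $\langle k,y_0\rangle$ in (5), we get $\langle k,y_0+y\rangle\ge0$ for every $k\in K$. Thus $y_0+y$ is feasible for (1), and its value is $\gamma+r$. ☐

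None of the three hypotheses can simply be omitted, as the examples in [12] show. In [12, Example 2.1] there is a gap and only Condition B.3′ fails. In [12, Example 2.3] there is a gap and only finite codimension fails. Finally, take $X=Y=\mathbb R^2$, $K=L$ a line, $\bar x\notin L$, and $\bar y\notin L^\perp$. Then only Condition A.1′ fails, while $\alpha=-\infty$ and $\beta=\infty$.

Lemma 2.1 also gives the companion result [12, Proposition 2.2], which is obtained there from an asymptotic Farkas lemma and Dieudonné's closedness theorem. Here no feasible point of (2) is given, so we use the customary device of an extra coordinate for the objective. We also use the bipolar theorem [11, §1.1]: if the convex cone $K$ is closed and $\langle x,y\rangle\ge0$ for all $y\in K^\circ$, then $x\in K$.

**Proposition 2.2.** *Assume that Conditions A.1′ and A.3′ hold, $K$ is closed, and $\dim L<\infty$. Then $\alpha=\beta$, and $\beta$ is attained when finite.*

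*Proof.* By Condition A.1′ and the inequality $\alpha\le\beta$, we may assume that $\alpha\in\mathbb R$. Let $x_1,\dots,x_d$ be a basis of $L$. By the definition of $\alpha$, the nonempty convex set
$$\big\{\big(\langle x_1,y-\bar y\rangle,\dots,\langle x_d,y-\bar y\rangle,\ t-\langle\bar x,y\rangle\big)\ \big|\ y\in K^\circ,\ t>\alpha\big\}\subset\mathbb R^{d+1}$$
does not contain $0$. Lemma 2.1 provides $x\in L$ and $\mu\in\mathbb R$ such that
$$\langle x-\mu\bar x,y\rangle+\mu t-\langle x,\bar y\rangle\ge0\qquad\forall y\in K^\circ,\ \forall t>\alpha,\tag{6}$$
and the left-hand side is not identically zero. Letting $t\to\infty$ gives $\mu\ge0$. Scaling $y$ and using the bipolar theorem gives $x-\mu\bar x\in K$. Taking $y=0$ and $t\downarrow\alpha$ gives $\langle x,\bar y\rangle\le\mu\alpha$.

Suppose that $\mu=0$. Then $x\in L\cap K$ and $0\le\langle x,y_0\rangle=\langle x,\bar y\rangle\le0$, so $x\in-K$ by Condition A.3′. The left-hand side of (6) then vanishes identically, a contradiction. Hence $\mu>0$, and $x/\mu$ is feasible for (2) with value at most $\alpha$. ☐

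**Appendix.** We list the steps of earlier proofs which the proof of Proposition 2.1 avoids.

(A1) The proof of [12, Proposition 2.3] defines a functional on $L+\mathbb R\bar x$ and checks its strict positivity in three cases. It then shows that the kernel misses the relative interior of $K$ and quotes a separation theorem. Finally it recovers a proportionality constant, shows that it is nonzero, and determines its sign. The two superfluous hypotheses enter in these steps. In our proof they are replaced by the observation that $C\cap L=\varnothing$ and one normalization.

(A2) The proof in [12, (A4) and (A6)] regards $\beta$ as a function of $\bar x$. It is brief because it quotes four results:

- the formula for the conjugate of an infimal convolution;
- the biconjugation theorem;
- the agreement of a convex function with its closure off the relative boundary of its domain;
- the dual description of the relative interior of a cone.

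For the first three see [10, Theorems 16.4, 12.2, and 7.4]. The last one already amounts to Lemma 2.1 for cones, and that lemma is all we use. The argument in [13, Proposition 2] likewise rests on a general theorem, namely [11, Theorem 2.7.1].

(A3) Strong duality under Slater's condition has many proofs; see Ben-Tal and Nemirovski [3], Basu et al. [2], and the survey in Ajayi et al. [1, §4.1]. Lourenço and Pataki [7, §2.3] single out Luo et al. [8, Theorem 7] as a short and self-contained one. Condition B.3′, however, does not even imply that (2) is feasible. To deduce Proposition 2.1 from such a theorem, one first shows that $\bar x$ lies either in the relative interior of $L-K$ or outside its closure, and then treats the second case by another argument.

A similar split occurs if one separates directly in $X\times\mathbb R$. Under Condition B.3′ the coefficient of the objective may vanish, and that case requires the construction of an unbounded ray. In our proof the weight of $y_0$ is dictated by (5) and is always positive, so the single formula $y_0+y$ covers both cases.
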